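# Sharp Robustness Guarantees for Dynamic Personalized Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized screening policies are computed from estimated disease models, and usually only approximately. Ahuja, Zame and van der Schaar showed that, if optimal policies are unique, the optimal recommendation is locally constant outside a lower dimensional set of models and beliefs. Their theorem gives no tolerance for error, and we show that the tolerance can be exponentially small in the horizon. We then prove explicit tolerances, with no uniqueness or Markov assumption. In every model of their framework, a random perturbation of the test sensitivities makes the probability of a wrong recommendation at most linear in the estimation and approximation errors. For a class of models with stationary tests, no perturbation is needed: adaptive policies form a lattice on which expected cost is submodular. The recommendation then has one risk threshold per date, and its margin satisfies a bound with the best possible constant. The same structure controls the patient's entire course of appointments. For mammogram–biopsy screening without self-referral, it also yields an exactly optimal policy in polynomial time.

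## 1 Introduction

A screening program exchanges the burden of repeated tests for earlier detection. The right exchange differs among patients, and Ahuja, Zame and van der Schaar [1] gave a general framework, DPSCREEN, for adapting it to a patient's features and history. In practice the model is estimated and the optimization is inexact. One therefore needs to know whether the appointment given to a patient is the one the true model would prescribe.

Theorem 1 of [1] gives a qualitative answer. Assuming that optimal policies are unique, it states that the recommendation is locally constant in the model and the belief, outside a closed lower dimensional set. Approximately optimal policies are treated only in the limit of zero error.

A quantitative answer faces three obstacles. (1) A lower dimensional set can pass exponentially close to every belief in a range of fixed length (Example 4). (2) There are exponentially many histories, so a union bound over histories or policies gives no useful tolerance. (3) The disease process is not Markov, so the usual structural results for partially observed problems do not apply.

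We prove the following.

- **All models.** After a random perturbation of the sensitivities, the probability that errors of size $\xi$ can change the recommendation is $O(\xi)$, with an explicit constant. The constant does not involve the number of trajectories or histories (Theorem 1).
- **Every fixed regular model** (defined in Section 2). The exceptional set consists of one Lipschitz risk threshold per date. We bound the margin at every risk, and the bound is attained for every horizon (Theorem 2).
- **The whole policy.** In regular models, higher risk never delays any appointment, and near-optimal policies have nearly the same appointments at most risks (Theorem 3).
- **Exact computation.** For a subclass with imperfect tests and arbitrary onset distributions, the approximation error can be made zero in polynomial time (Proposition 1).

Section 4 shows that the bounds are sharp and that the threshold structure fails for more general tests. Proofs are in the Appendix.

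## 2 Model and Problem Formulation

We use the model of [1], viewed from a decision epoch $t_0$ after the latest result has been incorporated. The patient is undiagnosed, and her features are fixed and suppressed.

**Time** The remaining screening dates are $1,\dots,n$, and $n+1$ is the horizon.

**Disease Model** A hidden trajectory $s$ is drawn from an arbitrary belief $b$ on a finite set. Let $u(s)$ be the first remaining date on which the patient is diseased, with $u(s)=n+1$ if there is none. The set contains a trajectory with $u=1$.

**External Information and Tests** On date $t$ the patient observes $Y_t$, and a test would return $Z_t$. Both take finitely many values. Given $s$, these variables are independent, with laws that may depend on $t$ and $s$. (In [1] they depend only on the part of $s$ up to $t$. This restriction does not affect our arguments.)

Each value of $Y_t$ is an *alarm* or is *quiet*, and there is a quiet value. Test results are divided into nonempty sets $\mathcal Z^+$ and $\mathcal Z^-$. Results in $\mathcal Z^+$ are *diagnostic*: they are impossible before $u(s)$, and they end screening.

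**Screening Policies** The patient visits on her appointment date or at an earlier alarm. The clinician then sees $(Y_t,Z_t)$ and sets the next appointment. A policy $\pi$ specifies these choices. Its *recommendation* $\tau(\pi)\in\{1,\dots,n+1\}$ is the first appointment, where $n+1$ means none.

**Costs** A test on date $t$ costs $a_t=(1-w)\delta^{t_0+t}$, where $w,\delta\in(0,1)$. Put $a_{n+1}=0$ and $d_t=a_t-a_{t+1}>0$.

A patient still undiagnosed at the end of date $t\ge u(s)$ incurs $\Delta_t(s)>0$, the weighted increment of the delay cost. Put $\Delta_t(s)=0$ for $t<u(s)$. With $A=\sum_t a_t$, the total cost lies in $[0,R]$, where $R=A+\max_s\sum_t\Delta_t(s)$.

**Optimal Screening Policy** An *instance* $l$ consists of the observation laws and the belief. The space $L$ of instances is a product of simplices. The objective is

$$J_l(\pi)=E\sum_{t=1}^n\Big[a_t\,I(\text{test on }t)+\Delta_t(s)\,I(\text{undiagnosed after }t)\Big].\tag{1}$$

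Let $\mathrm{reg}_l(\pi)=J_l(\pi)-\min J_l$, and let $Q_\tau$ be the least cost of a policy that recommends $\tau$. The *margin* $\Gamma(l)$ is the difference between the two smallest of $Q_1,\dots,Q_{n+1}$. If $\Gamma(l)>0$, the optimal recommendation $\tau^*(l)$ is unique.

**Regular Models** Theorem 1 needs no further structure. The other results concern *regular* models, which satisfy three conditions.

- **(R1)** There is a single quiet value, such as "no lump". There may be any number of alarm values.
- **(R2)** Given $s$, results have a law $f_s$ before $u(s)$ and a law $g_s$ from $u(s)$ on. Moreover $g_s(z)\le f_s(z)$ for $z\in\mathcal Z^-$.
- **(R3)** The sensitivity $q_s=g_s(\mathcal Z^+)$ satisfies $q_s\Delta_t(s)\ge d_t$ for $u(s)\le t\le n$.

Condition (R2) holds for any pass/fail test whose sensitivity is constant along each trajectory. It also holds for a stationary mammogram followed by an accurate biopsy, if sensitivity plus specificity is at least one. It allows tests to reveal a hidden risk type. Condition (R3) holds whenever a test of a patient known to be diseased pays for itself within one period. The disease process and the alarm probabilities remain arbitrary.

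## 3 Proposed Approach

Except in Theorem 1 and the discussion of estimation error preceding it, the model in this section is regular.

**Beliefs** Write $b=(1-\theta)b^0+\theta b^1$, where $b^0$ is supported on $\{u=n+1\}$ and $b^1$ on $\{u\le n\}$. We call $\theta$ the *risk*. For fixed $b^0,b^1$, the objective is
$$J_\theta=(1-\theta)H+\theta D,$$
where $H$ and $D$ are the expected costs under $b^0$ and $b^1$.

**The Lattice of Policies** The key step is to index test results by their order rather than by their date. A *record* is a pair $(y,v)$, where $y$ is a path of external information and $v\in(\mathcal Z^-)^n$. Run $\pi$ on $y$, answering its $k$-th test with $v_k$. Let $N^\pi_t(y,v)$ be the number of tests through date $t$. We identify policies with the same counts.

**Lemma 1** *The pointwise maximum and minimum of $N^\pi$ and $N^{\pi'}$ are the counts of policies $\pi\vee\pi'$ and $\pi\wedge\pi'$. For every belief,*
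$$J(\pi\vee\pi')+J(\pi\wedge\pi')\le J(\pi)+J(\pi').$$

Let $P_0$ be the law of the record when $s\sim b^0$ and, given $s$, the $v_k$ are independent draws from $f_s$. Summation by parts gives $H(\pi)=E_0\sum_t d_tN_t^\pi$. Hence

$$X(\pi,\pi'):=E_0\sum_t d_t\,(N_t^\pi-N_t^{\pi'})_+=H(\pi)-H(\pi\wedge\pi')=H(\pi\vee\pi')-H(\pi').\tag{2}$$

Write $\pi\preceq\pi'$ if $X(\pi,\pi')=0$. This means that, $P_0$-almost surely and for every $k$, the $k$-th test under $\pi'$ is no later than under $\pi$.

Set $\mathrm{dist}(\pi,\pi')=X(\pi,\pi')+X(\pi',\pi)$. The probability that a healthy patient ever has different test dates under the two policies is at most $\mathrm{dist}(\pi,\pi')/\min_t d_t$.

### 3.1 Constructing the Exactly Optimal Policy

**Proposition 1** *Suppose that there are no alarms and that $f_s=f$ for all $s$. Suppose also that $\mathcal Z^-=\{\text{negative},\text{cleared}\}$, where "cleared" is impossible after onset. For rational data, an exactly optimal policy can be computed in time polynomial in $n$, the support size of $b$, and the bit length of the data.*

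This covers pass/fail tests. It also covers the mammogram–biopsy model of [1] without self-examination, given constant test characteristics, an accurate biopsy and regularity. Trajectories with the same onset, sensitivity and delay costs can be merged, so a survival model has only linearly many in the original horizon.

### 3.2 Controlling Approximately Optimal Policies

Proposition 1 of [1] bounds the cost of an approximate policy. The next inequality turns any cost bound into a bound on the policy's decisions.

**Proposition 2** *For $0\le\theta\le\theta'\le1$ and all policies $\pi,\pi'$,*

$$(\theta'-\theta)X(\pi,\pi')\le\theta'\big[J_\theta(\pi)-J_\theta(\pi\wedge\pi')\big]+\theta\big[J_{\theta'}(\pi')-J_{\theta'}(\pi\vee\pi')\big].\tag{3}$$

*In particular, the left side is at most $\mathrm{reg}_\theta(\pi)+\mathrm{reg}_{\theta'}(\pi')$.*

### 3.3 Robustness

**Estimation Error** Let $\|l-\hat l\|$ be the total variation distance between the two laws of $(s,Y,Z)$. Then $|J_l-J_{\hat l}|\le R\|l-\hat l\|$ for every policy.

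Suppose that $\|l-\hat l\|\le\varepsilon$ and $\mathrm{reg}_{\hat l}(\hat\pi)\le\eta$. The true regret of $\hat\pi$ is then at most $\xi=\eta+2R\varepsilon$, so

$$\Gamma(l)>\eta+2R\varepsilon\quad\Longrightarrow\quad\tau(\hat\pi)=\tau^*(l).\tag{4}$$

This holds simultaneously for all such estimates and policies, and the estimate need not be regular. It remains to bound the margin.

For $\kappa\in[0,1]^n$, define $l^\kappa$ by multiplying the sensitivity on date $t$ by $\kappa_t$. That is, a diagnostic result is kept with probability $\kappa_t$ and is otherwise replaced by a fixed result in $\mathcal Z^-$. Let
$$\beta_t=E_l\big[\Delta_t(s)\,I(\text{no alarm through }t,\ Z_t\in\mathcal Z^+)\big].$$
This is the one-period benefit of a first test on date $t$.

**Theorem 1 (all models).**

*(i) Let $l$ be any instance with all $\beta_t>0$. If $\kappa_1,\dots,\kappa_n$ are independent with densities at most $\phi$, then for every $\xi\ge0$,*
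$$\Pr\big[\Gamma(l^\kappa)\le\xi\big]\le2\phi\,\xi\sum_{t=1}^n\frac1{\beta_t}.$$

*(ii) The set $\{\Gamma=0\}$ is closed, semialgebraic and of lower dimension in $L$. Off this set, $\tau^*$ is constant on the open ball of radius $\Gamma(l)/2R$ about $l$.*

Part (ii) gives the conclusion of [1, Theorem 1] on the full model space, without assuming uniqueness. Part (i) and (4) supply the tolerance.

For regular models the observation laws can be held fixed. Put
$$\gamma_t=d_t\,P_0(\text{no alarm through }t).$$

**Theorem 2 (every regular model).** *Fix a regular model and $b^0,b^1$ with $\gamma_n>0$. There are thresholds*
$$1=\theta_0\ge\theta_1\ge\dots\ge\theta_n>\theta_{n+1}=0$$
*with the following properties.*

*(i) If $\theta_\tau<\theta<\theta_{\tau-1}$, the unique optimal recommendation is $\tau$, and*
$$\Gamma\ge\min_{t\in\{\tau-1,\tau\}\cap[1,n]}\ \gamma_t\,\frac{|\theta-\theta_t|}{\theta_t}.\tag{5}$$

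*(ii) If the risk has density at most $\phi$, then*
$$\Pr[\Gamma\le\xi]\le2\phi\,\xi\sum_{t=1}^n\frac{\theta_t}{\gamma_t}.\tag{6}$$

*(iii) Suppose that a second such model and pair of beliefs give instances within distance $\varepsilon$ at $\theta=0$ and at $\theta=1$. Then $|\hat\theta_t-\theta_t|\le2R\varepsilon\,\theta_t/\gamma_t$.*

*For every $n$, there are models with equality in (5), and in (6) for uniform risk and all small $\xi$.*

Thus, in any family of such models, the exceptional instances with $0<\theta<1$ lie on $n$ locally Lipschitz graphs. For a sense of scale, take $t_0=0$, fixed $w$, $\delta=1-1/n$ and linear delay costs. Suppose the probability of no false alarm is bounded below. Then $R=O(n)$, and the probability of a wrong recommendation is $O(\phi(n^2\eta+n^3\varepsilon))$.

**Personalization** The preceding theorems concern one decision. The next concerns all of a patient's appointments. Choose an optimal policy $\pi_\theta$ for each $\theta\in[0,1]$. For $\theta<0$ let $\pi_\theta$ test only at alarms, and for $\theta>1$ let it test on every date.

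**Theorem 3 (the whole policy).** *In every regular model the following hold.*

*(i) If $\theta<\theta'$, then $\pi_\theta\preceq\pi_{\theta'}$.*

*(ii) Let $\omega_\xi(\theta)$ be the largest distance between two policies with regret at most $\xi$ at risk $\theta$. Then*
$$\int_0^1\omega_\xi(\theta)\,d\theta\le4\sqrt{2A\xi}.$$
*The exponent $1/2$ cannot be improved uniformly over regular models.*

*(iii) Suppose that, at risk $\theta$, the posterior probability of $u=n+1$ is at least $\underline p>0$ after every possible history without a diagnosis. Suppose that $\hat l$ gives each value of $(s,Y,Z)$ its true probability up to a factor in $[1-\varepsilon,1+\varepsilon]$. Then every optimal policy $\hat\pi$ for $\hat l$ satisfies*
$$\pi_{\theta-\mu}\preceq\hat\pi\preceq\pi_{\theta+\mu}\qquad\text{for all }\mu>\mu_0:=\frac{R\varepsilon}{\underline p\,\min_t d_t}.$$

Part (iii) has no exceptional set. An error in the entire model moves the appointments no further than a proportionate error in the single number $\theta$. With no alarms and a common $f$, (R2) allows $\underline p=1-\theta$.

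## 4 Illustrative Examples

**Example 1: Theorem 2 is sharp.** Take no alarms, a perfect pass/fail test, and two trajectories with $u=1$ and $u=n+1$. Choose any $1>\theta_1>\dots>\theta_n>0$ and set $\Delta_t=d_t/\theta_t$. The model is regular and $\gamma_t=d_t$. Also
$$Q_\tau=a_\tau+\theta\sum_{t<\tau}\Delta_t,\qquad Q_{t+1}-Q_t=\gamma_t\frac{\theta-\theta_t}{\theta_t}.$$
The sequence $Q_\tau$ decreases and then increases, so the runner-up is adjacent to the optimum. This gives equality in (5). For uniform risk and small $\xi$, it gives equality in (6).

**Example 2: the square root in Theorem 3 is sharp.** Take $n=2$, a perfect pass/fail test, two trajectories with $u=2$ and $u=3$, and $\Delta_2=2a_2$. An alarm occurs only on date 1, with probability $1/2$, and carries a grade $j\in\{1,\dots,K\}$. The grade is uniform if $u=3$. If $u=2$, it has probability $L_j/K$, where $L_j=\frac12+\frac{2j-1}{2K}$.

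Omitting the date-2 test after grade $j$ changes the cost by
$$\frac{a_2\theta}{2K}\Big(L_j-\frac{1-\theta}{\theta}\Big).$$
Let $\theta\in[0.45,0.55]$ and $1/K\le x\le1/4$. Between $xK$ and $3xK$ grades satisfy $|L_j-(1-\theta)/\theta|\le x$. Reversing the optimal decision at these grades costs at most $\xi=a_2x^2$ and moves the policy by at least $a_2x/2$. Hence $\int\omega_\xi\ge\sqrt{a_2\xi}/20$.

**Example 3: the inequality in (R2) is needed.** Let $f$ have support $\mathcal Z^-$. Let $g$ be any law with $q=g(\mathcal Z^+)>0$ and $\ell^*=\max_{\mathcal Z^-}g/f>1$, the maximum being attained on the set $S$. One trajectory with these laws can make a higher risk lead to a later appointment.

Take $n=3$, no alarms, and $\delta+\delta^2f(S)>1$. Healthy results have law $f$. The belief $b^1$ is uniform on two trajectories:

- $s_1$ has $u=1$, is detected by any test, and has increments $(2M\alpha+c,\ 2M\alpha'+c,\ c)$.
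- $s_2$ has $u=2$, laws $(f,g)$, and increments $(0,\ c,\ 2M+c)$.

Here $c=a_1/q$, so (R3) holds. Put $(1-\theta)/\theta=M\lambda$. As $M\to\infty$, $J_\theta/(\theta M)$ tends to
$$\lambda H+\alpha I(\tau>1)+\alpha' I(\tau>2)+\Pr(\text{no diagnosis}\mid s_2).$$

Choose $\lambda_0$ slightly below $q\ell^*/a_3$. For $\lambda$ near $\lambda_0$, we have $\lambda a_3>q$, and a date-2 test is worth following up exactly when its result lies in $S$. Moreover
$$\chi(\lambda):=\lambda(a_2+a_3f(S))-q(1+g(S))>0.$$
In the limit it is therefore optimal to stop after a date-1 test. This gives $Q_1=1+\lambda a_1$ and $Q_2=1+\alpha+\chi(\lambda)$.

Set $\alpha=\lambda_0a_1-\chi(\lambda_0)>0$ and $\alpha'=2+\lambda_0a_1$. The latter excludes later recommendations, and
$$Q_2-Q_1=(\lambda-\lambda_0)(a_2+a_3f(S)-a_1).$$
The last factor is positive. So date 1 is strictly optimal at a lower risk and date 2 at a higher risk. There are finitely many policies, so this persists for large finite $M$.

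**Example 4: the tolerance in [1] can be exponentially small.** Take $n=2k\ge8$ and $\delta=2^{-1/2}$, and scale costs so that $a_t=\delta^t$. There are no alarms and two trajectories, with $u=1$ and $u=n+1$. The test is pass/fail, with date-dependent sensitivity $q_t=1-e^{-a_t}$. The numbers $c_t=a_t/q_t$ decrease. Set $\Delta_t=c_t-c_{t+1}$ for $t<n$ and $\Delta_n=c_n+1$. Then $R<5$.

A policy is a set of dates. Let $x$ be the sum of its $a_t$, and let $p_t$ be the probability that disease is missed through date $t$. The diseased patient's cost is
$$\sum_t c_t(p_{t-1}-p_t)+\sum_t\Delta_tp_t=c_1+e^{-x}.$$
So $J_\theta=(1-\theta)x+\theta(c_1+e^{-x})$, which has its unique real minimum at $x=\log\frac{\theta}{1-\theta}$. Distinct schedules have distinct $x$, because $\sqrt2$ is irrational. Every schedule is thus uniquely optimal when the log-odds equal its $x$.

Schedules using only even dates give $x=j2^{-k}$ for $0\le j<2^k$. Adding date 1 gives $x=2^{-1/2}+j2^{-k}$. Every belief with log-odds in $[3/4,7/8]$ is therefore within $2^{-n/2}$ of two beliefs with different optimal recommendations.

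A polynomial tolerance consequently requires some additional hypothesis, such as the perturbation in Theorem 1 or the regularity in Theorem 2.

## 5 Related Works

**Robustness in partially observed problems:** The model and the question come from [1]. Kara and Yüksel [3] study continuity of the optimal cost under model error. Kraske et al. [4] compute the observation error that a given policy tolerates before its value crosses a threshold. Li, Toumazis and Xiang [5] optimize lung cancer screening against an ambiguity set. These works control values, whereas our theorems control the decisions themselves.

**Isolation and smoothed analysis:** The proof of Theorem 1 adapts the one-coordinate-at-a-time argument of the isolating lemmas [6][7]. Friedlander [8] recently obtained sharp Gaussian stability bounds over 0/1 polytopes. Those results perturb the cost of each binary variable, and a policy has such a variable for each of exponentially many histories. Theorem 1 perturbs $n$ model parameters, and Theorem 2 varies one coordinate of the belief.

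**Screening and inspection in operations research:** Özekici and Pliska [9] treat imperfect tests in a delayed Markov model. Parmigiani [10] solves a continuous-time problem with fallible tests and a general failure distribution, obtaining uniqueness and monotonicity properties and algorithms. To our knowledge, these works give neither a polynomial-time exact algorithm nor a margin bound.

**Controlled sensing and lattice methods:** The closest threshold result is Krishnamurthy's [11], for costly sampling of a two-state Markov chain; see also [12]. Those arguments order beliefs within a Bellman recursion. We order whole policies, which removes the need for a Markov property. Deriving monotone solutions from submodularity is due to Topkis [13], and (3) is a quantitative form of his argument. Cumulative counts are familiar from multimodularity and discrete convexity [14][15]. Indexing observations by sample number is standard for bandits [16]. The new structural step is Lemma 1, which establishes submodularity for adaptive screening.

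## 6 Conclusion

We replaced the local constancy theorem of [1] by explicit tolerances that cover estimation and approximation error together. They hold in all models after a perturbation of the sensitivities, and with a sharp constant in each regular model. The guarantees for the whole policy require regularity. Exact polynomial-time computation in the presence of alarms is left open.

## Appendix

### Appendix A: Proof of Lemma 1

**The lattice.** The counts of a policy have two properties.

- (a) $N_0=0$ and $N_t-N_{t-1}\in\{0,1\}$, with increment 1 whenever $y_t$ is an alarm.
- (b) The event $\{N_t\ge k\}$ is determined by $y_1,\dots,y_t$ and $v_1,\dots,v_{k-1}$.

Conversely, let $N$ satisfy (a) and (b). After $k-1$ tests, test on date $t$ exactly when $N_t\ge k$. By (R1), the clinician knows $y_1,\dots,y_t$, so by (b) this rule uses only available information. It is implemented by booking the first date on which the rule would test if all further values were quiet. By induction on $t$, its counts are $N$.

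Pointwise maxima and minima preserve (a). They preserve (b) because they correspond to unions and intersections of the events.

**A coupling.** It suffices to prove the inequality for a fixed $s$. If $u=n+1$, the cost is linear in $N$ and equality holds. Suppose $u\le n$, and drop the subscript $s$.

Put $\ell(z)=g(z)/f(z)\in[0,1]$ on the support of $f$. Independently of $Y$, draw independent pairs $(V_k,B_k)$ with $V_k\sim f$, $B_k\in\{0,1\}$ and $\Pr(B_k=0\mid V_k)=\ell(V_k)$. The $k$-th test returns $V_k$, except that it is diagnostic if it occurs on or after $u$ and $B_k=1$.

The date of this test depends only on $Y$ and the earlier pairs, so the construction has the correct law. Until diagnosis, the patient follows $N(Y,V)$. For $t\ge u-1$, the probability of being undiagnosed after date $t$ is therefore
$$p_t=E\,\Lambda(N_{u-1},N_t),\qquad \Lambda(i,j)=\prod_{i<k\le j}\ell(V_k).$$

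**The cost.** For $t\ge u$, a test occurs on date $t$ with probability $(p_{t-1}-p_t)/q$. Since $p_{u-1}=1$, summation by parts gives the cost

$$\sum_{t<u}a_t\,E(N_t-N_{t-1})+\frac{a_u}{q}+\sum_{t=u}^n\Big(\Delta_t-\frac{d_t}{q}\Big)p_t.\tag{7}$$

The first sum is linear in $N$. The coefficients in the last sum are nonnegative by (R3). It remains to show that $\Lambda$ is submodular on $\{i\le j\}$.

For comparable pairs there is equality. Incomparable pairs can be labelled so that $i<i'\le j'<j$. Their join is $(i',j)$ and their meet is $(i,j')$, and
$$\Lambda(i,j)+\Lambda(i',j')-\Lambda(i',j)-\Lambda(i,j')=\Lambda(i',j')\big(1-\Lambda(i,i')\big)\big(1-\Lambda(j',j)\big)\ge0.$$
Taking expectations completes the proof. ∎

### Appendix B: Proof of Proposition 1

We use the following result [2, Section 6]. Consider the subsets of a finite ground set that are closed under a given list of implications between elements. A rational submodular function on this family can be minimized in polynomial time, given an evaluation oracle.

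Put $\nu=f(\text{negative})$, $\rho_s=1-q_s\le\nu$ and $\psi(k)=\sum_{i=0}^{k-1}\nu^i$, with $0^0=1$. Let $U_r$ be the optimal cost on dates $r+1,\dots,n$ under the unnormalized belief $b\,I(u>r)$. Then $U_n=0$, and we seek $U_0$.

A "cleared" result on date $t$ implies $u>t$. All trajectories with $u>t$ give the same likelihood to the results seen so far. The optimal continuation is therefore the one for $U_t$.

To compute $U_r$, it thus suffices to choose the deterministic counts $N_r=0,N_{r+1},\dots,N_n$ that are followed while all results are negative. By the calculation leading to (7), their cost is
$$\begin{aligned}\Phi_r(N)={}&\sum_{t>r}\big[a_t\,b(u>t)+(1-\nu)U_t\big]\big[\psi(N_t)-\psi(N_{t-1})\big]\\&+\sum_{s:\,r<u\le n}b(s)\,\nu^{N_{u-1}}\Big[\frac{a_u}{q_s}+\sum_{t=u}^n\Big(\Delta_t(s)-\frac{d_t}{q_s}\Big)\rho_s^{\,N_t-N_{u-1}}\Big],\end{aligned}$$
where $u=u(s)$ in the second line.

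Terms that depend on one count are modular. The others are nonnegative multiples of $\nu^i\rho^{j-i}$, with $i=N_{u-1}\le j=N_t$. For $i<i'\le j'<j$, the submodular difference of this function is
$$\nu^i\rho^{j'-i'}(\nu^{i'-i}-\rho^{i'-i})(1-\rho^{j-j'})\ge0.$$
So $\Phi_r$ is submodular.

Encode $N$ by $\{(t,k):1\le k\le N_t\}$, inside the ground set $\{(t,k):r<t\le n,\ 1\le k\le t-r\}$. The valid sets are exactly those closed under $(t,k)\Rightarrow(t+1,k)$ for $t<n$ and $(t,k)\Rightarrow(t-1,k-1)$ for $k\ge2$. Unions and intersections correspond to maxima and minima.

Minimizing for $r=n-1,\dots,0$ gives the policy: follow the schedule for $U_0$, and switch to the schedule for $U_t$ after a "cleared" result on date $t$. This takes $n$ minimizations over $O(n^2)$ elements. Each $U_t$ is at most $R$ and is a sum of products of at most $n+2$ input numbers, so its bit length is polynomial. ∎

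### Appendix C: Proof of Proposition 2

Write $X=X(\pi,\pi')$. By (2), the right side of (3) equals
$$\theta\theta'\big[D(\pi)+D(\pi')-D(\pi\wedge\pi')-D(\pi\vee\pi')\big]+\big[\theta'(1-\theta)-\theta(1-\theta')\big]X.$$
The first bracket is nonnegative by Lemma 1, and the second equals $\theta'-\theta$. This proves (3). Each bracket in (3) is at most the corresponding regret, which gives the last assertion. ∎

### Appendix D: Proof of Theorem 1

**(i)** Let $\zeta$ be the date of the first alarm, or $n+1$ if there is none. We split the cost according to the first visit.

- For $r\le n$, let $W_r$ be the minimum of $E[\text{cost}\cdot I(\zeta=r)]$ when the first visit is caused by that alarm.
- For $t\le n$, let $S_t$ be the minimum of $E[\text{cost}\cdot I(\zeta>t)]$ when the first visit is an appointment on date $t$.
- Let $S_{n+1}=E[\text{cost}\cdot I(\zeta=n+1)]$ when there is no visit.

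The minima are over continuation rules. At the first visit the clinician knows which event has occurred, so the continuations can be optimized separately. Hence
$$Q_\tau=\sum_{r\le\min(\tau,n)}W_r+S_\tau.$$
For $t\le n$, it follows that
$$e_t:=\min_{\tau>t}Q_\tau-Q_t=\min_{\tau>t}\Big[\sum_{t<r\le\min(\tau,n)}W_r+S_\tau\Big]-S_t.$$
The terms in brackets involve no test on date $t$, so they do not depend on $\kappa_t$.

For a fixed continuation rule, the expectation defining $S_t$ is affine in $\kappa_t$. Keeping a diagnostic result on date $t$ ends all costs, whereas discarding it adds at least $\Delta_t(s)$. The slope is therefore at most $-\beta_t$. A minimum of such functions also decreases at rate at least $\beta_t$, so $e_t$ increases in $\kappa_t$ at rate at least $\beta_t$.

Given the other coordinates, $|e_t|\le\xi$ thus confines $\kappa_t$ to an interval of length at most $2\xi/\beta_t$. This event has probability at most $2\phi\xi/\beta_t$.

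Finally, let $t$ be the earlier of the two best recommendations. Then $|e_t|=\Gamma$. A union bound over $t$ proves (i).

**(ii)** There are finitely many policies, and each cost is a polynomial on $L$. So $\Gamma$ is continuous and semialgebraic, and its zero set is closed.

If the zero set had full dimension, it would contain a neighborhood of some point $l$ in the relative interior of $L$. At such a point all $\beta_t$ are positive. We would have $\Gamma(l^\kappa)=0$ for all $\kappa$ near $(1,\dots,1)$, contradicting (i) with $\xi=0$. The radius follows from (4) with $\eta=0$. ∎

### Appendix E: Proof of Theorem 2

Define the continuous function
$$G_t(\theta)=\min_{\tau>t}Q_\tau-\min_{\tau\le t}Q_\tau.$$
Let $\theta<\theta'$. Choose $\pi$ best at $\theta$ among policies with $\tau\le t$. Choose $\pi'$ best at $\theta'$ among policies with $\tau>t$.

If there is no alarm through $t$, then $N_t^\pi\ge1$ and $N_t^{\pi'}=0$. Hence $X(\pi,\pi')\ge\gamma_t$, $\tau(\pi\wedge\pi')>t$ and $\tau(\pi\vee\pi')\le t$. Substituting in (3) gives

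$$\gamma_t(\theta'-\theta)\le\theta\,G_t(\theta')-\theta'G_t(\theta).\tag{8}$$

Since $\gamma_n>0$, every $\gamma_t$ is positive. Taking $\theta=0$ in (8) shows that $G_t(0)<0$.

Let $\theta_t$ be the first zero of $G_t$, or 1 if there is none. Then $\theta_t>0$ and $G_t(\theta_t)\le0$, with equality if $\theta_t<1$. Applying (8) with $\theta_t$ as one of the two risks yields

$$G_t(\theta)\le-\gamma_t\frac{\theta_t-\theta}{\theta_t}\quad(\theta<\theta_t),\qquad G_t(\theta)\ge\gamma_t\frac{\theta-\theta_t}{\theta_t}\quad(\theta>\theta_t).\tag{9}$$

By definition $G_t\le G_{t+1}$, so (9) implies $\theta_{t+1}\le\theta_t$.

**(i)** Let $\theta_\tau<\theta<\theta_{\tau-1}$, and omit indices outside $[1,n]$. By (9), $G_{\tau-1}(\theta)<0<G_\tau(\theta)$, so $\tau$ is uniquely optimal. The best earlier recommendation loses $-G_{\tau-1}(\theta)$, and the best later one loses $G_\tau(\theta)$. Now (9) gives (5).

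**(ii)** If $0<\theta<1$ and $\Gamma\le\xi$, then (i) gives $|\theta-\theta_t|\le\xi\theta_t/\gamma_t$ for some $t$. Summing the lengths of these intervals gives (6).

**(iii)** By convexity of total variation, the two instances are within $\varepsilon$ at every risk. So $|G_t-\hat G_t|\le2R\varepsilon$. For $\theta$ strictly between $\theta_t$ and $\hat\theta_t$, the two functions have opposite signs. By (9), $\gamma_t|\theta-\theta_t|/\theta_t\le2R\varepsilon$. Let $\theta\to\hat\theta_t$.

The equality cases are in Example 1. ∎

### Appendix F: Proof of Theorem 3

**(i)** For risks in $[0,1]$, apply Proposition 2 with both regrets zero. The policies assigned outside $[0,1]$ are the least and greatest elements of the lattice.

**(ii)** By (i), $m(\theta)=H(\pi_\theta)$ is nondecreasing, and it takes values in $[0,A]$. If $\mathrm{reg}_\theta(\pi)\le\xi$ and $\mu>0$, Proposition 2 gives
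$$X(\pi,\pi_{\theta+\mu})\le\xi/\mu,\qquad X(\pi_{\theta-\mu},\pi)\le\xi/\mu.$$
When a shifted risk lies outside $[0,1]$, the corresponding left side is zero.

The distance between two real numbers is at most the length of any interval plus their two distances to that interval. Apply this to the counts of two policies with regret at most $\xi$, using the interval $[N_t^{\pi_{\theta-\mu}},N_t^{\pi_{\theta+\mu}}]$. Multiplying by $d_t$, summing and taking expectations gives
$$\omega_\xi(\theta)\le m(\theta+\mu)-m(\theta-\mu)+4\xi/\mu.$$
The integral is at most $2A\mu+4\xi/\mu$. Take $\mu=\sqrt{2\xi/A}$, or let $\mu\to0$ if $\xi=0$. Sharpness is Example 2.

**(iii)** For policies $\pi,\pi'$, let $F$ be the event that they produce different test dates on the same $(s,Y,Z)$. Off $F$, their realized costs agree.

Partition $F$ by the common history at the first disagreement. Each such history contains no diagnosis. By Bayes' rule, its probability is at most $1/\underline p$ times its probability under $b^0$. Summing gives
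$$\Pr(F)\le\frac{P_0(N^\pi\ne N^{\pi'})}{\underline p}\le\frac{\mathrm{dist}(\pi,\pi')}{\underline p\,\min_t d_t}.$$
The bound on relative error then implies

$$\big|[J_{\hat l}(\pi)-J_{\hat l}(\pi')]-[J_\theta(\pi)-J_\theta(\pi')]\big|\le R\varepsilon\Pr(F)\le\mu_0\,\mathrm{dist}(\pi,\pi').\tag{10}$$

Suppose $\theta+\mu\le1$, and put $X=X(\hat\pi,\pi_{\theta+\mu})$. This is the distance between $\hat\pi$ and $\hat\pi\wedge\pi_{\theta+\mu}$. Since $\hat\pi$ is optimal for $\hat l$, (10) gives
$$J_\theta(\hat\pi)-J_\theta(\hat\pi\wedge\pi_{\theta+\mu})\le\mu_0X.$$
Apply (3) to the risks $(\theta,\theta+\mu)$ and the policies $(\hat\pi,\pi_{\theta+\mu})$. Its second bracket is nonpositive, so $\mu X\le\mu_0X$. Hence $X=0$.

Now suppose $\theta-\mu\ge0$, and put $X'=X(\pi_{\theta-\mu},\hat\pi)$. By (10),
$$J_\theta(\hat\pi)-J_\theta(\pi_{\theta-\mu}\vee\hat\pi)\le\mu_0X'.$$
Apply (3) to the risks $(\theta-\mu,\theta)$ and the policies $(\pi_{\theta-\mu},\hat\pi)$. Its first bracket is nonpositive, so $\mu X'\le\mu_0X'$. Hence $X'=0$.

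If a shifted risk lies outside $[0,1]$, the corresponding comparison is immediate. ∎
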